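# On the Number and Order of Non-Adaptive Independence Tests Needed for Learning Simple Belief Networks

Claude

*Autonomous unpublished manuscript*

A directed acyclic graph is *simple* if the parents of each node are marginally independent. A simple graph on $n$ nodes can be recovered, up to equivalence, from either of two lists of pairwise independence tests fixed in advance. The list of Geiger, Paz, and Pearl has $O(n^2)$ tests, of order up to $n-2$. The list of de Campos and Huete has $O(n^3)$ tests, of order at most one. We determine what is possible between these extremes when the answers are exact. Uniformly for $1\le k\le n-2$, the shortest fixed list of tests of order at most $k$ that identifies every simple graph has size

$$\Theta\big(\min\{n^3,\ r\,n^{3-1/r}\}\big),\qquad r=n-1-k.$$

Hence no fixed list beats the cubic one by more than a constant factor unless some test conditions on all but $O(\log n/\log\log n)$ variables. Forbidding only the order $n-2$ already raises the cost from $n^2$ to $n^{5/2}$. The upper bound is attained by explicit lists with a polynomial-time recovery algorithm. The lower bound does not cover algorithms that choose their tests after seeing earlier answers.

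## I. INTRODUCTION

A belief network describes the independence relationships among a set of variables by a directed acyclic graph (dag) [1]. One way to learn the graph is to test whether two variables are independent given a set of other variables [2]. Such a method has two costs: the number of tests, and their *order*, which is the size of the conditioning set. Tests of high order are slow and need much data.

For *simple graphs*, each cost has been made small at the expense of the other. Geiger, Paz, and Pearl [3] test every pair of variables twice, once marginally and once given all the remaining variables. De Campos and Huete [4] showed that, if the model is exactly that of a simple graph, the orders zero and one suffice. Their algorithm CH1 uses $O(n^3)$ tests. Both methods can be run on a list written down before any answer is known, so that all the tests may be carried out in parallel. We call this *non-adaptive* learning.

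One would expect a gradual exchange between the two costs, and for trees without head-to-head connections there is one. Split the variables into blocks of size at most $k$, and test every pair given each block, with the pair removed from it. Two nodes are adjacent exactly when all their tests report dependence, so $O(n^3/k)$ tests of order at most $k$ are enough.

We show that simple graphs behave very differently. A non-adaptive method needs $\Omega(n^3)$ tests even if it may use the order $n/2$, or $n-\sqrt n$, or $n-\log n$. Savings appear only in the last $O(\log n/\log\log n)$ orders. There we find the optimal number of tests up to an absolute constant factor.

Later research has approached these costs from several directions. Textor et al. [5], Wienöbst and Liśkiewicz [6], and Kocaoglu [7] describe what the complete set of low-order statements reveals about a general dag. Zhang et al. [8] and Franquesa Monés et al. [9] prove lower bounds exponential in the size of the largest undirected clique of the essential graph. Simple graphs have no triangles, so for them these bounds are constants. Harviainen et al. [11] count the tests on which two networks disagree, in order to tolerate wrong answers. Afshar and Goodrich [12] learn multitrees with a different oracle, which reports directed paths.

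The work closest in spirit to ours is that of Korhonen et al. [10], who bound both the order and the number of tests for undirected networks. Like them, we place a hard graph at random on the variables. To obtain the sharp bound, we also fit part of the graph to the given list. We know of no earlier lower bound for simple graphs beyond the obvious quadratic one, and of no earlier subcubic fixed list that avoids the order $n-2$.

Section II fixes the model, and Section III states the main theorem. Section IV constructs pairs of simple graphs that few tests can tell apart. Section V derives the lower bound from them, and Section VI gives the matching algorithm. Section VII closes with some remarks. All the proofs are in the Appendix.

## II. PRELIMINARIES

Let $U$ be a set of $n\ge3$ variables, and let $G$ be a dag on $U$. We write $I(u|Z|v)$ when $Z$ d-separates $u$ from $v$ in $G$ [1]. A node counts as its own ancestor and descendant, and the word *proper* excludes it. The *moral graph* of a dag is obtained by joining any two parents of a node and then dropping the directions. We use the following criterion of Lauritzen et al. [13].

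> **Moralization.** $I(u|Z|v)$ holds if and only if $Z$ separates $u$ from $v$ in the moral graph of the subgraph induced by the ancestors of $Z\cup\{u,v\}$.

As in [4], two dags on $U$ are called *isomorphic* if they have the same d-separations; this is also known as Markov equivalence. It happens exactly when they have the same skeleton and the same head-to-head connections $x\to z\leftarrow y$ with $x,y$ nonadjacent [14].

**DEFINITION 1 (Determining List).** *A test is a triple $(u|Z|v)$ with $u\ne v$ and $Z\subseteq U\setminus\{u,v\}$. Its order is $|Z|$, and its answer in $G$ is the truth value of $I(u|Z|v)$. A list of tests is determining for a class of dags if any two dags in the class that give the same answers to the whole list are isomorphic.*

The list of any correct deterministic non-adaptive algorithm must be determining, however much computation follows the tests. Every dag has a probability distribution whose independences are exactly its d-separations [15]. Our examples therefore also occur among probabilistic models.

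We shall need one tool from probability theory [16].

> **Harris's inequality.** Let a random subset of a finite set contain each element independently. If each of several events is preserved when the subset is enlarged, then the probability that they all occur is at least the product of their probabilities.

All constants implicit in $O(\cdot)$ are absolute unless stated otherwise.

## III. SIMPLE GRAPHS: BASIC RESULTS AND THE MAIN THEOREM

A *root* is a node without parents. The *root set* $\sigma(x)$ consists of the roots that are ancestors of $x$. Two nodes are marginally independent exactly when their root sets are disjoint. When we call two nodes dependent or independent without naming a conditioning set, we mean marginally.

**DEFINITION 2 (Simple Graph [3]).** *A dag is simple if any two parents of a node have disjoint root sets.*

Equivalently, every cycle of the skeleton has at least two head-to-head nodes [4, Theorem 1]. A simple graph has at most one directed path between any two nodes [4, Proposition 1]. The definition also gives:

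$$\text{two dependent nodes that are neighbors in the moral graph of }G\text{ are adjacent in }G. \tag{1}$$

The next observation adapts to simple graphs the known description of roots in terms of marginal dependence (see [5]).

**PROPOSITION 1.** *From the answers of a simple graph to all the tests of order zero, one can compute in polynomial time the root sets of a simple graph isomorphic to it.*

Let $N(n,k)$ be the least size of a list of tests of order at most $k$ that is determining for the simple graphs on $U$. Theorem 3 of [4] gives $N(n,1)=O(n^3)$, and the method of [3] gives $N(n,n-2)=O(n^2)$. Our main result covers every $k$ in this range.

**THEOREM 1.** *There are absolute constants $C_1,C_2>0$ such that, for all $n\ge3$ and $1\le k\le n-2$, with $r=n-1-k$,*

$$C_1\min\{n^3,\ r\,n^{3-1/r}\}\ \le\ N(n,k)\ \le\ C_2\min\{n^3,\ r\,n^{3-1/r}\}.$$

*The upper bound is attained by an explicit list, from whose answers a graph isomorphic to the hidden simple graph can be computed in polynomial time.*

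For example, the orders $n-2$, $n-3$, and $n-4$ cost $\Theta(n^2)$, $\Theta(n^{5/2})$, and $\Theta(n^{8/3})$ tests, respectively. The theorem also locates the point at which the cubic list stops being optimal.

**COROLLARY 1.** *Fix $\eta>0$ and let $n\to\infty$, with $k$ and $r$ as in Theorem 1.*

1. *If $r\ge(1+\eta)\ln n/\ln\ln n$, then $N(n,k)=\Theta(n^3)$.*
2. *If $r\le\ln n/\ln\ln n$, then $N(n,k)=o(n^3)$.*

## IV. SIMPLE GRAPHS THAT FEW TESTS CAN TELL APART

**DEFINITION 3 (Twin Graphs).** *Partition $U$ into three nodes $a,b,c$ and seven sets $S,P,T,Q,A,B,W$. The twin graphs $G_a$ and $G_b$ have the following parent sets.*

| Node | Parents |
|---|---|
| each node of $S\cup P\cup T$ | none |
| $a$ and $b$ | $S$ |
| $c$ | $P\cup\{a\}$ in $G_a$, and $P\cup\{b\}$ in $G_b$ |
| each node of $Q$ | $\{c\}\cup T$ |
| each node of $A$ | $\{a\}\cup P\cup T$ |
| each node of $B$ | $\{b\}\cup P\cup T$ |
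| each node of $W$ | $S\cup P\cup T$ |

We always take $S\neq\varnothing$. Then $\sigma(a)=\sigma(b)=S$ and $\sigma(c)=S\cup P$, so both graphs are simple. Their skeletons differ, so they are not isomorphic.

The twins differ in whether $S$ reaches $c$ through $a$ or through $b$. Conditioning on any node of $W$ opens a bypass from $S$ to $P$, which hides this difference. A test may try to close the bypass by conditioning on all of $S$ or all of $P$. However, conditioning on nodes of $A$, $B$, and $Q$ reopens it through $T$. The next result makes this precise.

**PROPOSITION 2.** *Suppose that $I(u|Z|v)$ fails in $G_a$ and holds in $G_b$, and put $R=Z\cup\{u,v\}$. Then $a\notin Z$, and at least one of the following conditions holds:*

1. *$S\subseteq Z$ and $A\cap Z=\varnothing$.*
2. *$P\subseteq Z$ and $Q\cap Z=\varnothing$.*
3. *$T\subseteq Z$, $c\notin Z$, and $\{u,v\}$ meets $\{c\}\cup Q$.*
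4. *$W\cap R=\varnothing$, $b\in Z$, $\{u,v\}$ meets $\{a\}\cup S$, and either*
   - *(4a) $c\in\{u,v\}$, or*
   - *(4b) $R$ meets $Q$, or*
   - *(4c) $c\in Z$ and $R$ meets $P\cup B$.*

A test with the opposite pair of answers satisfies the *mirror* conditions, in which $(a,A)$ and $(b,B)$ are exchanged.

## V. THE LOWER BOUND

We shall give $S$ and $Q$ six nodes each, and $P$, $A$, and $B$ about $\sqrt n$ nodes each. If these sets are placed at random, a given test satisfies condition 1 or 2 with probability $O(n^{-3})$.

The difficulty is to divide the other nodes between $T$ and $W$. To defeat condition 3, the set $T$ must contain a node that the test leaves out. To defeat condition 4, the set $W$ must contain a node that the test includes. A list can be designed to bring these demands into conflict. The following result says that this requires many tests.

**PROPOSITION 3.** *There are absolute constants $\varepsilon>0$ and $n_0$ with the following property. Let $n\ge n_0$, $d\ge1$, and $r=d+1$. For every list of at most*

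$$\varepsilon\min\{n^3,\ d\,n^{3-1/r}\}$$

*tests of order at most $n-2-d$, there are twin graphs that agree on the whole list.*

When every test leaves out logarithmically many variables, the twins can be drawn without looking at the list. In that range the bound also applies to random lists.

**THEOREM 2.** *Consider an algorithm that draws at random, before seeing any answer, a list of at most $N$ tests of order at most $n-2\log_2n$. Suppose that on every simple graph it returns an isomorphic graph with probability at least $2/3$. Then $N=\Omega(n^3)$.*

## VI. THE LEARNING ALGORITHM

We now show that Proposition 3 is sharp. By Proposition 1, we may replace the hidden simple graph $G$ by an isomorphic one whose root sets are known. The idea is to let one conditioning set do the work of many singletons.

**DEFINITION 4 (Tidy Set).** *For a node $x$, let*

$$\Lambda(x)=\{u\ne x:\ u\in\sigma(x)\ \text{ or }\ \sigma(u)\subsetneq\sigma(x)\}.$$

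*A set $\ell$ containing $x$ is tidy at $x$ if each of its other nodes belongs to $\Lambda(x)$ or is independent of $x$.*

Tidiness can be read from the root sets. A tidy set reveals all the descendants of $x$.

**PROPOSITION 4.** *Let $G$ be simple, let $\ell$ be tidy at $x$, and let $y\ne x$ be a node that is not a root and satisfies $\sigma(x)\subseteq\sigma(y)$. Then $y\notin\ell\cup\Lambda(x)$. Moreover, $y$ is a descendant of $x$ if and only if $I(u|\ell\setminus\{u\}|y)$ holds for every $u\in\Lambda(x)$.*

Our list contains conditioning sets that may turn out to be tidy, together with tests of high order that take over when none of them is. The former come from a standard design, of the kind used in non-adaptive group testing [17].

Let $d\ge1$ and $r=d+1$, and assume that $n^{1/r}\ge22r$. (Otherwise the cubic list already meets the bound of Theorem 1.) Put $m=\lfloor n^{1/r}/11\rfloor$, and choose a prime $p$ with $n/m\le p\le2n/m$. Then $p\ge m\ge2r$. Identify $U$ with a subset of $\{0,\dots,m-1\}\times\mathbb Z_p$, and define the *lines*

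$$\ell_{i,j}=U\cap\{(t,\ j+it):0\le t<m\},\qquad 0\le i<2r,\quad j\in\mathbb Z_p.$$

Lines are counted by their indices. Each has at most $m$ nodes, each node lies on exactly $2r$ lines, and two nodes share at most one line. Let $\mathrm{Star}(x)$ be the union of the lines through $x$. The list $\mathcal L_d$ consists of:

- all the tests of order zero;
- the *short tests* $(u|\ell\setminus\{u,v\}|v)$, for every pair $u,v$ and every line $\ell$;
- for every ordered pair $(x,y)$, the *long tests* $(x|U\setminus(\{x,y\}\cup D)|y)$, where $D$ ranges over the $d$-element subsets of $\mathrm{Star}(x)\setminus\{x,y\}$.

Call $x$ *free* if some line through $x$ is tidy at $x$. The long tests find the neighbors of every node that is not free.

**PROPOSITION 5.** *Let $x,y$ be dependent nodes of a simple graph, and suppose that $x$ is not free. Then $x$ and $y$ are adjacent if and only if all the long tests of $(x,y)$ report dependence.*

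These two propositions lead to the following procedure.

**Recovery Algorithm**

1. Obtain the answers to $\mathcal L_d$. Compute the root sets and find the free nodes.
2. For each free node, find its descendants by Proposition 4.
3. For each dependent pair in which at least one node is not free, decide adjacency by Proposition 5. Let $H$ be the graph of the edges found.
4. For each pair of free nodes $x,y$ with $y$ a proper descendant of $x$, add the edge between them unless
   - (a) some other free node is a descendant of $x$ and an ancestor of $y$, or
   - (b) $H$ has a path $x=z_0,z_1,\dots,z_t=y$ with $\sigma(z_0)\subseteq\dots\subseteq\sigma(z_t)$.
5. Direct each edge with $\sigma(x)\subsetneq\sigma(y)$ as $x\to y$. The remaining edges form a forest. Direct each of its trees away from its unique node that is a root or already has an incoming arc.

**PROPOSITION 6.** *Let $d\ge1$, $r=d+1$, and $n^{1/r}\ge22r$. The list $\mathcal L_d$ has at most $45\,r\,n^{3-1/r}$ tests, all of order at most $n-2-d$. On the answers of any simple graph, the algorithm returns an isomorphic simple graph in time polynomial in $n$.*

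## VII. CONCLUDING REMARKS

We have found, up to an absolute constant factor, how many non-adaptive pairwise tests are needed to learn a simple graph under each bound $k\ge1$ on their order. De Campos and Huete [4] reduced the order from $n-2$ to one and paid a factor $n$ in the number of tests. For fixed lists this price is unavoidable, and it is already due in full once the order has been lowered by about $\ln n/\ln\ln n$. The rest of their reduction costs only a constant factor.

Our bounds count exact answers and say nothing about the sample size needed to obtain them. They do not apply to adaptive methods. Within the non-adaptive setting, Theorem 2 shows that randomization does not help up to the order $n-2\log_2n$. We have not determined the randomized cost for the orders above that value.

## APPENDIX

### Root sets and twin graphs

*Proof of Proposition 1.* A node $x$ has $|\sigma(x)|\ge2$ exactly when there are two independent nodes that are both dependent on $x$. Indeed, two roots in $\sigma(x)$ are such nodes, whereas if $\sigma(x)=\{s\}$, every node dependent on $x$ descends from $s$. So the marginal answers identify the nodes with a single root. Dependence divides these nodes into classes, one for each root. Choose one node in each class.

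Suppose that the chosen node $t$ is not the root $s$ of its class. By simplicity, every node after $s$ on the directed path from $s$ to $t$ has exactly one parent. Reverse this path. Its nodes still have at most one parent, and all the other nodes keep their parents. Thus the skeleton and the head-to-head connections are unchanged. Every cycle still has two head-to-head nodes, so the new graph is acyclic, simple, and isomorphic to the old one. Its roots are the same, except that $t$ replaces $s$.

After doing this in each class, the roots are the chosen nodes. The set $\sigma(x)$ then consists of the chosen nodes that are equal to $x$ or dependent on it. ■

*Proof of Proposition 2.* If $R$ misses $\{c\}\cup Q$, its ancestors induce the same subgraph in both twins, and the answers agree. So $R$ meets $\{c\}\cup Q$.

Let $K$ be the undirected graph on $R\cup\{a,b,c\}\cup S\cup P\cup T$ whose edges are those of the complete graphs on

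- $S\cup\{a\}$, $S\cup\{b\}$, and $P\cup\{c\}$;
- each node of $R\cap(Q\cup A\cup B\cup W)$ together with its parents.

Form $K_a$ by also joining $a$ to every node of $P\cup\{c\}$, and form $K_b$ likewise with $b$.

The moral graph of the ancestors of $R$ in $G_a$ is $K_a$, except that $b$ and some nodes of $T$ may be absent. Absent nodes of $T$ are isolated in $K_a$. If $b$ is absent, its neighborhood in $K_a$ is the complete set $S$. Neither omission affects the separation of $u$ from $v$. The same applies to $G_b$ and $K_b$. Hence $u$ and $v$ are connected in $K_a-Z$, but not in $K_b-Z$.

Put $P'=(P\cup\{c\})\setminus Z$, which is complete in $K$. The graph $K-Z$ does not connect $u$ and $v$, and $K_a-Z$ adds to it only edges from $a$ to $P'$. Consequently $a\notin Z$ and $P'\neq\varnothing$. Moreover, $a$ and $P'$ lie in distinct components $\Gamma$ and $\Gamma'$ of $K-Z$, each containing one of $u,v$. We also have $b\notin\Gamma$, since otherwise $K_b-Z$ would join these components.

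Assume that conditions 1–3 all fail. We claim that $\Gamma'$ contains a node $z\in P\cup T$. This is clear if $P\not\subseteq Z$. Otherwise $P'=\{c\}$, and the failure of condition 2 gives $Q\cap Z\ne\varnothing$. Thus $c$ is joined in $K$ to all of $T$. If $T\subseteq Z$, then $\Gamma'\subseteq\{c\}\cup Q$, and condition 3 holds. So there is a node $z\in T\setminus Z$, which proves the claim.

A node of $A\cap R$ would make $a$ a neighbor of $z$, so $A\cap R=\varnothing$. Since condition 1 fails, there is a node $s\in S\setminus Z$, and it lies in $\Gamma$. As $b$ is a neighbor of $s$ and $b\notin\Gamma$, we get $b\in Z$. A node of $W\cap R$ would make $s$ a neighbor of $z$, so $W\cap R=\varnothing$. It follows that $\Gamma\subseteq\{a\}\cup S$, and hence $\{u,v\}$ meets $\{a\}\cup S$.

Finally, suppose that (4a) and (4b) fail. Then $c\in Z$, because $R$ meets $\{c\}\cup Q$. If $R$ also misses $B$, it misses all of $Q\cup A\cup B\cup W$. In that case $\Gamma'\subseteq P$, so one of $u,v$ belongs to $P$. Either way, (4c) holds. ■

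### The lower bounds

Throughout this part, $n$ is sufficiently large. Put $h=\lceil\sqrt n\rceil$. We construct the twins in three stages.

**Stage 1.** Choose a uniformly random ordered triple $(a,b,c)$ of distinct nodes, and let $U'=U\setminus\{a,b,c\}$. Form $T_0$ by including each node of $U'$ independently with probability $1/2$. Reserve a set $F\subseteq U'\setminus T_0$, which is a function of $(a,b,c,T_0)$ to be specified later. Let $Y=U'\setminus(T_0\cup F)$. If $|Y|<n/4$, abandon the construction.

**Stage 2.** Choose uniformly random disjoint subsets $S,Q,P,A,B$ of $Y$, of sizes $6,6,h,h,h$. Let $X$ be their union.

**Stage 3.** Choose a subset $W_1\subseteq F$, and put

$$W=(Y\setminus X)\cup W_1,\qquad T=T_0\cup(F\setminus W_1).$$

For a test $(u|Z|v)$, write

$$R=Z\cup\{u,v\},\qquad \rho=|R|,\qquad E=U\setminus Z,\qquad \nu=|E|.$$

The test is *critical* if $c\in\{u,v\}$, $E$ meets $\{a,b\}$, and $E\cap T_0=\varnothing$. This depends only on $(a,b,c,T_0)$.

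It is *exposed* if it satisfies condition 4 or its mirror, with the requirement $W\cap R=\varnothing$ replaced by $R\cap Y\subseteq X$.

It is *accidental* if one of the following happens:

- (A1) It satisfies condition 1, the mirror of condition 1, or condition 2.
- (A2) $E\cap T_0=\varnothing$, $c\in E$, $E$ meets $\{a,b\}$, and either $\{a,b\}\subseteq E$ or $\{u,v\}$ meets $Q$.
- (A3) It is exposed and $|R\cap F|<\rho/4$.

Whether a test is exposed or accidental is settled after Stage 2. If the construction is abandoned, no test is regarded as exposed or accidental.

**LEMMA 1.** *For any choice of $W_1$, a test that distinguishes the twins and is not accidental is of one of two kinds:*

1. *It is critical, $|E\cap U'|=\nu-2$, and $E\cap T=\varnothing$.*
2. *It is exposed, $|R\cap F|\ge\rho/4$, and $R\cap W_1=\varnothing$.*

*Proof.* By symmetry, assume that the test is as in Proposition 2. Conditions 1 and 2 would give (A1). Under condition 3, we have $a,c\in E$ and $E\cap T=\varnothing$. Since (A2) fails, $b\notin E$ and $c\in\{u,v\}$, so the test is of the first kind. Under condition 4, $R$ misses both $Y\setminus X$ and $W_1$. Since (A3) fails, the test is of the second kind. ■

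**LEMMA 2.** *For any rule defining $F$ and any fixed test,*

$$\Pr[\text{critical}]=O(\nu\,2^{-\nu}n^{-2}),$$

$$\Pr[\text{exposed}]=O(\rho\,n^{-3}+\rho^2n^{-7/2}),$$

$$\Pr[\text{accidental}]=O(n^{-3}).$$

*Proof.* Given $(a,b,c)$, the probability that $E$ misses $T_0$ is at most $2^{3-\nu}$. The probability that $c\in\{u,v\}$ and $E$ meets $\{a,b\}$ is $O(\nu/n^2)$. This proves the first estimate.

For the second, fix an outcome of Stage 1 with $|Y|\ge n/4$. Put $i=|R\cap Y|$ and $\theta=|X|/|Y|\le1/4$. Let $X_1,\dots,X_t$ be distinct sets among $S$, $Q$, and $P\cup B$, where $0\le t\le2$. The probability that $R\cap Y\subseteq X$ and $R$ meets each $X_j$ is zero if $i<t$. Otherwise it is at most

$$i^t\,\theta^{\,i-t}\prod_{j=1}^t\frac{|X_j|}{|Y|-1}\ =\ O\Big(2^{-i}\prod_{j=1}^t\frac{|X_j|}{n}\Big),\tag{2}$$

with $i^0=1$. To see this, select one node of $R\cap Y$ for each $X_j$, and then require the other $i-t$ nodes to fall in $X$.

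Consider exposure through condition 4; the mirror case is identical. Besides $R\cap Y\subseteq X$, it imposes three requirements. Each contributes a factor, through the random triple or through (2):

| Requirement | Alternatives | Factor |
|---|---|---|
| first | $b\in Z$ | $O(\rho/n)$ |
| second | $a\in\{u,v\}$, or $R$ meets $S$ | $O(1/n)$ |
| third, by (4a) or (4b) | $c\in\{u,v\}$, or $R$ meets $Q$ | $O(1/n)$ |
| third, by (4c) | $c\in Z$ and $R$ meets $P\cup B$ | $O(\rho\,n^{-3/2})$ |

In each of the six combinations, each of $a,b,c$ is constrained at most once, and at most two distinct sets enter (2). The factors therefore multiply, up to a constant. Discarding the factor $2^{-i}$ gives the second estimate.

To bound (A3), we keep that factor. Let

$$f=|(R\cap U')\setminus T_0|=i+|R\cap F|.$$

If $|R\cap F|<\rho/4$, then $2^{-i}\le2^{\rho/4}\,2^{-f}$. Given the triple, $f$ is binomial with at least $\rho-3$ trials and success probability $1/2$. So the conditional expectation of $2^{-f}$ is at most $(3/4)^{\rho-3}$. Since $2^{1/4}\cdot3/4<0.9$,

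$$\Pr[(\mathrm{A3})]=O\big((\rho\,n^{-3}+\rho^2n^{-7/2})\,0.9^{\rho}\big)=O(n^{-3}).$$

For (A2), note that given Stage 1, the set $Q$ meets $\{u,v\}$ with probability $O(1/n)$. Hence

$$\Pr[(\mathrm{A2})]=O\big((\nu^3+\nu^2)\,2^{-\nu}n^{-3}\big)=O(n^{-3}).$$

For (A1), condition on Stage 1 and on $S\cup A$. Then $S$ is a uniformly random six-element subset of $S\cup A$, and condition 1 forces $S=(S\cup A)\cap Z$. This has probability at most $1/\binom{h+6}{6}=O(n^{-3})$. The same argument applies to the mirror condition. It also applies to condition 2, which forces $Q=(P\cup Q)\setminus Z$. ■

*Proof of Proposition 3.* Let the list have $N$ tests. Each has $\nu\ge d+2$. Define $F$ as the union of the sets $E\cap U'$ over the critical tests of the list. By the definition of a critical test, $F$ misses $T_0$.

Put

$$\lambda=\tfrac14\,n^{-1/r},\qquad w(\rho)=-\ln\big(1-e^{-\lambda\rho/4}\big).$$

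For $x>0$ we have $-\ln(1-e^{-x})\le1/(e^x-1)\le\min\{1/x,\,2/x^2\}$. Also $\lambda\sqrt n\ge1/4$, because $r\ge2$. Therefore, for every $\rho$,

$$(\rho\,n^{-3}+\rho^2n^{-7/2})\,w(\rho)\le\frac4{\lambda n^3}+\frac{32}{\lambda^2n^{7/2}}=O\Big(\frac1{\lambda n^3}\Big).$$

By Lemma 2, there is an absolute constant $C$ such that, summing over the tests of the list,

$$\mathbb E\sum_{\text{critical}}\nu\le\frac{CN}{n^2},\qquad \mathbb E\sum_{\text{exposed}}w(\rho)\le\frac{CN}{\lambda n^3},\qquad \mathbb E\sum_{\text{accidental}}1\le\frac{CN}{n^3}.$$

Take $\varepsilon=1/(100C)$, and note that $1-1/r=d/r$. By Markov's inequality, each of the following statements fails with probability at most $1/10$:

$$\sum_{\text{critical}}\nu\le\tfrac1{10}\min\{n,\ d\,n^{d/r}\},\tag{3}$$

$$\sum_{\text{exposed}}w(\rho)\le0.4\,d,\tag{4}$$

$$\text{no test of the list is accidental.}\tag{5}$$

For large $n$, the inequality $|T_0|\le0.6n$ also fails with probability at most $1/10$. Fix an outcome in which all four statements hold. By (3), $|F|\le n/10$. Hence $|Y|\ge0.3n-3\ge n/4$, and the construction was not abandoned.

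Now form $W_1$ by including each node of $F$ independently with probability $1-e^{-\lambda}\le\lambda$. By (5), every exposed test has $|R\cap F|\ge\rho/4$. So $W_1$ meets its set $R$ with probability at least

$$1-e^{-\lambda\rho/4}=e^{-w(\rho)}.$$

These events are preserved when $W_1$ grows. Harris's inequality and (4) give

$$\Pr[\,W_1\text{ meets }R\text{ for every exposed test}\,]\ge e^{-0.4d}>2^{-d}.$$

Next consider a critical test with $|E\cap U'|=\nu-2\ge d$. Since $E\cap U'\subseteq F$, it can have $E\cap T=\varnothing$ only if $E\cap U'\subseteq W_1$. This has probability at most $\lambda^d$. By (3), the probability that it happens for some such test is at most

$$\tfrac1{10}\,d\,n^{d/r}\lambda^d=\tfrac1{10}\,d\,4^{-d}<2^{-d}.$$

Thus some choice of $W_1$ leaves the list with no test of either kind in Lemma 1. By (5), the resulting twins agree on the whole list. ■

*Proof of Theorem 2.* Run the construction with $F=W_1=\varnothing$, conditioned on not being abandoned. For large $n$, this conditioning at most doubles probabilities. The resulting distribution does not depend on any list.

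By Lemma 1, a test that distinguishes the twins is accidental or critical, since the second kind is impossible when $F$ is empty. Every permitted test has $\nu\ge2\log_2n$, so $\nu2^{-\nu}=O(1/n)$. By Lemma 2, it distinguishes the twins with probability $O(n^{-3})$.

Choose the hidden graph from the two twins by a fair coin, and fix the random choices of the algorithm. With probability $1-O(N/n^3)$, the twins agree on its list, and its output is then correct for at most one of them. Averaging over the algorithm's choices gives $2/3\le1/2+O(N/n^3)$. ■

### The upper bound

*Proof of Proposition 4.* The node $y$ is not a root and $\sigma(y)\supseteq\sigma(x)$, so $y\notin\Lambda(x)$. It is dependent on $x$, so $y\notin\ell$.

Suppose that $y$ is not a descendant of $x$. Then $x$ is not a root, because $\sigma(x)\subseteq\sigma(y)$. Take $s\in\sigma(x)\subseteq\Lambda(x)$, and let $u$ be the last node of $\Lambda(x)$ on the directed path from $s$ to $y$. The nodes after $u$ differ from $x$, lie outside $\Lambda(x)$, and share the root $s$ with $x$. So none of them belongs to $\ell$. The path from $u$ to $y$ is open given $\ell\setminus\{u\}$, and $I(u|\ell\setminus\{u\}|y)$ fails.

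Now suppose that there is a directed path $\pi$ from $x$ to $y$, and let $u\in\Lambda(x)$. Let $V$ be the set of ancestors of $\ell\cup\{u,y\}$. Let $V_1$ be the set of ancestors of $\{x,u\}\cup(\ell\cap\Lambda(x))$. Every node of $V_1$ has its root set inside $\sigma(x)$. No node of $\Lambda(x)$ descends from $x$, so $V_1$ contains no proper descendant of $x$. In particular, $y\notin V_1$.

Consider a node of $\pi$ after $x$. By simplicity, its parents other than its predecessor on $\pi$ are independent of $x$. Ancestors of nodes independent of $x$ are also independent of $x$. Hence each node of $V\setminus V_1$ either is independent of $x$ or lies on $\pi$ after $x$. In both cases it has no parent in $V_1\setminus\{x\}$. On the other hand, the nodes of $V_1$ have all their parents in $V_1$.

It follows that the moral graph on $V$ has no edge between $V_1\setminus\{x\}$ and $V\setminus V_1$. Thus $x$ separates $u$ from $y$ in that graph. Since $x\in\ell\setminus\{u\}$, we obtain $I(u|\ell\setminus\{u\}|y)$. ■

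*Proof of Proposition 5.* Adjacent nodes are dependent given any set. Conversely, suppose that $x,y$ are nonadjacent and that all the long tests of $(x,y)$ report dependence. We show that $x$ is free. Here *neighbor* refers to the moral graph of the whole of $G$. By (1), $x$ and $y$ are not neighbors.

Fix $z\in\{x,y\}$. Suppose that $d$ lines through $x$ each contain a node outside $\{x,y\}$ that is not a neighbor of $z$. These nodes are distinct and form a $d$-element set $D\subseteq\mathrm{Star}(x)\setminus\{x,y\}$. The node $z$ has no neighbor in $D\cup\{x,y\}$. So the remaining nodes separate $x$ from $y$ in the moral graph of $G$, and therefore in that of any ancestral subgraph containing them. The corresponding long test reports independence, a contradiction.

Thus, after discarding at most $2(d-1)$ lines through $x$, every node outside $\{x,y\}$ on the remaining lines through $x$ is a neighbor of both $x$ and $y$. Discard also the lines through $x$ that contain

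- the node $y$;
- a node $v$ with $x\to v\to y$ (there is at most one, since directed paths are unique);
- the parent of $x$, if $x$ has exactly one parent.

At most $2d+1$ of the $2d+2$ lines have been discarded. Let $\ell$ be a remaining one, and let $v\in\ell\setminus\{x\}$ be dependent on $x$. By (1), $v$ is adjacent to $x$.

If $x\to v$, then $v$ is dependent on $y$, and hence adjacent to $y$ by (1). The arc $v\to y$ has been excluded, and the arc $y\to v$ would give $v$ two dependent parents. So $v$ is a parent of $x$, and not the only one. Therefore $\sigma(v)\subsetneq\sigma(x)$ and $v\in\Lambda(x)$. This shows that $\ell$ is tidy at $x$. ■

*Proof of Proposition 6.* We first count the tests. There are $2rp\le4rn/m$ lines, and $m\ge n^{1/r}/22$. So there are at most $2rn^3/m\le44\,r\,n^{3-1/r}$ short tests. Since $r\le2d$ and $4e<11$, the number of long tests is at most

$$n^2\binom{2rm}{d}\le n^2\Big(\frac{2erm}{d}\Big)^d\le n^2(11m)^d\le n^{3-1/r}.$$

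Adding the $\binom n2$ marginal tests gives the stated total. Long tests have order $n-2-d$. Short tests have order at most $m$, and $m\le n-1-r$ because $n\ge121m^2$ and $r\le m$.

For correctness, let $G$ be the isomorphic simple graph whose root sets are computed in step 1. Every proper descendant $y$ of $x$ is a nonroot with $\sigma(x)\subseteq\sigma(y)$. The tests required by Proposition 4 are short tests, so step 2 is correct. By Proposition 5, $H$ consists exactly of the edges of $G$ with at least one end that is not free.

Two free nodes can be adjacent only if one descends from the other. Let $x,y$ be free, with $y$ a proper descendant of $x$.

If they are nonadjacent, the directed path from $x$ to $y$ has interior nodes. If one of these is free, exception (a) of step 4 applies. Otherwise the path lies in $H$, and exception (b) applies.

Suppose instead that $x\to y$. Exception (a) would give a second directed path from $x$ to $y$, which is impossible. A path as in (b) would form a cycle with the arc $x\to y$, because this edge is not in $H$. The node $x$ is not head-to-head on that cycle. Nor is an interior node $z_i$, since that would imply $\sigma(z_{i+1})\subsetneq\sigma(z_i)$. The cycle would have at most one head-to-head node, contradicting simplicity. Hence step 4 completes the skeleton correctly.

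An arc $x\to y$ has $\sigma(x)=\sigma(y)$ if $x$ is the only parent of $y$, and $\sigma(x)\subsetneq\sigma(y)$ otherwise. The arcs of the first kind form a forest of trees directed away from their top nodes. These top nodes are exactly the roots of $G$ and the nodes with several parents. So step 5 returns $G$.

The list has $O(n^3)$ tests, and exception (b) is a reachability question. All the steps therefore take polynomial time. ■

### The main theorem

*Proof of Theorem 1.* A determining list must test every pair $u,v$. Otherwise it cannot distinguish the empty graph from the graph whose only arc is $u\to v$. So $N(n,k)\ge\binom n2$. This proves the lower bound for $r=1$ and, after adjusting $C_1$, for $n<n_0$. In the remaining cases, apply Proposition 3 with $d=r-1\ge r/2$.

For the upper bound there are three cases.

If $r=1$, use the $n(n-1)$ tests of orders zero and $n-2$, as in [3]. By (1), two nodes are adjacent exactly when both of their tests report dependence. Proposition 1 and step 5 of the algorithm supply the directions.

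If $r\ge2$ and $n^{1/r}\ge22r$, then $r\,n^{3-1/r}\le n^3$, and Proposition 6 applies.

If $r\ge2$ and $n^{1/r}<22r$, then $\min\{n^3,r\,n^{3-1/r}\}\ge n^3/22$. Use all the tests of orders zero and one, as in [4]. Their sufficiency also follows from Propositions 1 and 4. The set $\{x\}$ is tidy at $x$, so we learn the descendants of every node. The arcs are the pairs of a node and a proper descendant with no node between them. ■

*Proof of Corollary 1.* The function $r\mapsto r\,n^{-1/r}$ is increasing. At $r=\kappa\ln n/\ln\ln n$, its value is

$$\frac{\kappa\,(\ln n)^{1-1/\kappa}}{\ln\ln n}.$$

This tends to infinity for $\kappa=1+\eta$, and to zero for $\kappa=1$. Both statements now follow from Theorem 1. ■
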